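# Adjustment by Triangulation: One Instrument Replaces the Pretreatment Assumption, Without Search or Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate adjustment requires telling confounders apart from variables that the exposure has affected. Local discovery does this by testing variables, which needs faithfulness and cannot succeed when confounders are measured only in mixtures with mediators or colliders. We show that one instrument makes the separation unnecessary. The confounders need only be recoverable from an unlabeled record, by an unknown function that may depend on the exposure. When the instrument is regressed on the exposure and the entire record, the *direction* of the fitted vector is a pretreatment variable. We characterize the sharp identified set as a transport problem between units that share this direction. An observable criterion is necessary and sufficient for point identification, and when it holds the direction is itself valid for adjustment. For $d$-dimensional confounders the criterion holds generically once the instrument has $d+3$ levels, and this threshold is sharp. In additive logit and probit exposure models, three levels suffice in every dimension. We also give finite-sample guarantees in which the dimension of the record enters only through the error of the regression.

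## 1 Introduction

Adjusting for a confounder removes bias, while adjusting for a variable affected by the exposure can create it (Rosenbaum, 1984). Most methods avoid the second risk by assuming that all covariates are pretreatment. Maasch et al. (2024) argued that this assumption is hard to verify and proposed *local discovery by partitioning* (LDP). LDP uses an instrument (their partition $\mathbf Z_5$) and a cause of the outcome ($\mathbf Z_4$) to find a valid adjustment set with quadratically many independence tests. They left open finite-sample guarantees and the efficient separation of confounders, mediators and colliders.

Any approach that selects variables faces two further obstacles. First, weak dependencies can be mistaken for independences, so faithfulness alone does not give uniformly consistent estimates (Robins et al., 2003). Second, there may be no valid subset to select. A laboratory value taken after therapy began reflects both baseline severity and response to therapy. So does a clinical note or an image.

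We show that an instrument overcomes both obstacles. Given the exposure, the instrument is associated with the record only through the baseline state. A regression of the instrument on all the data therefore discards everything else. Treated and untreated units give two views of that state, and the propensity score can be located by intersecting them. We call this *adjustment by triangulation* (ABT).

**Contributions.** We solve the identification problem for an unlabeled record and a binary exposure.

- *Sharpness:* We find all testable implications of the model and its exact identified set (Theorem 3.3). This gives a sound and complete criterion for point identification, with no faithfulness assumption (Theorem 4.2).
- *Flexibility:* The exposure may transform the record arbitrarily, and may even be readable from it. We determine how many levels the instrument then needs (Theorem 4.3).
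- *Time and sample efficiency:* Estimation takes one regression and one linear program, with an explicit error bound (Theorem 4.7). A second estimator supports uniformly valid confidence intervals (Theorem 4.8).

**Organization.** Section 2 states the model and Section 3 derives its identified set. Section 4 presents ABT and its guarantees. Section 5 compares it with earlier work, Section 6 gives an example, and Section 7 discusses limitations. Deferred proofs are in Appendix A.

## 2 Preliminaries

Let $X\in\{0,1\}$ be the exposure, $Y\in[0,1]$ the outcome, and $\mathbf Z$ the remaining measurements. All variables take values in standard Borel spaces. We call $V=(\mathbf Z,Y)$ the *record* and write $y(v)$ for its outcome coordinate. The potential records are $V(0)$ and $V(1)$, with $V=V(X)$. Our targets are $\psi_x=E[Y(x)]$.

The instrument $W\in\{1,\dots,\ell\}$ has probabilities $\pi_w>0$. We observe $(W,X,V)$. Let $S$ be an unobserved baseline state, and let $e(S)\in[0,1]^\ell$ have entries
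$$e_w(S)=P(X=1\mid W=w,S).$$
We use four conditions.

- **C1** (Exogeneity) $W\perp\!\!\!\perp S$.
- **C2** (Unconfoundedness given $S$) $(W,X)\perp\!\!\!\perp (V(0),V(1))\mid S$.
- **C3** (Retention) $W\perp\!\!\!\perp S\mid X,V$. This holds whenever $S=f(X,V)$ for some unknown function $f$.
- **C4** (Relevance) Almost surely, the entries of $e(S)$ are not all equal.

For example, take any causal DAG in which $W$ is a root whose only child is $X$, and the other parents of $X$ lie somewhere in $\mathbf Z$. Then C1–C3 hold with $S$ equal to those parents. The rest of the graph may be dense, unfaithful and latently confounded.

Write
$$p_1(S)=\sum_w\pi_we_w(S),\qquad p_0(S)=1-p_1(S),\qquad t(S)=e(S)-p_1(S)\mathbf 1 .$$
By C1, $p_x(S)=P(X=x\mid S)$. By C4, $t(S)\ne0$ and $0<p_x(S)<1$.

The vector $t(S)$ lies in $H=\{u\in\mathbb R^\ell:\sum_w\pi_wu_w=0\}$. We equip $H$ with the inner product $\langle u,u'\rangle=\sum_w\pi_wu_wu'_w$. Its unit sphere $\mathbb S$ has dimension $\ell-2$.

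**Definition 2.1** (Valid adjustment). An observed variable $A$ is *valid for adjustment* if $\psi_x=E\big[E[Y\mid X=x,A]\big]$ for both $x$.

## 3 Pretreatment Structure of the Record

Encode the instrument as $R\in H$, where $R_w=1\{W=w\}/\pi_w-1$. Note that $E\|R\|^2=\ell-1$.

**Definition 3.1** (Direction and range). Let
$$\rho_x(v)=(2x-1)\,E[R\mid X=x,V=v].$$
The *direction* and *range* of record $v$ in arm $x$ are
$$\theta_x(v)=\frac{\rho_x(v)}{\|\rho_x(v)\|},\qquad m_x(v)=\frac1{\|\rho_x(v)\|}.$$
We write $\rho=\rho_X(V)$ and $\Theta=\theta_X(V)$.

These quantities depend only on the observed law. Although $\Theta$ is computed from the exposure, the outcome and post-treatment data, it is a pretreatment variable.

**Lemma 3.2.** Under C1–C4, $\rho_x(V(x))=t(S)/p_x(S)$ almost surely for both $x$. Hence
$$\theta_0(V(0))=\theta_1(V(1))=\frac{t(S)}{\|t(S)\|},\qquad m_x(V(x))=\frac{p_x(S)}{\|t(S)\|}.\tag{1}$$

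*Proof.* By C3 and then C2,
$$E[R\mid X,V]=E[R\mid X,V,S]=E[R\mid X,S].$$
By C1 and Bayes' rule, the right side is $t/p_1$ when $X=1$ and $-t/p_0$ when $X=0$. This proves the claim on $\{X=x\}$.

Let $N$ be the event that the claim fails for $x$. It depends only on $(S,V(x))$, so C2 gives $0=P(N,X=x)=E[1_N\,p_x(S)]$. Since $p_x(S)>0$, we get $P(N)=0$. ∎

Define finite measures on records by
$$\nu_x(dv)=\|\rho_x(v)\|\,P(X=x,V\in dv).$$
We call the observed law *balanced* if $\rho\neq0$ almost surely and the image of $\nu_0$ under $\theta_0$ equals the image of $\nu_1$ under $\theta_1$. We denote this common image by $\nu$. Let $\Gamma$ be the set of measures on pairs $(v_0,v_1)$ that have marginals $\nu_0,\nu_1$ and are concentrated on $\{\theta_0(v_0)=\theta_1(v_1)\}$.

**Theorem 3.3** (Sharp identified set). A law of $(W,X,V)$ arises from a model satisfying C1–C4 if and only if it is balanced. The laws of $(V(0),V(1))$ in such models are exactly
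$$\big(m_0(v_0)+m_1(v_1)\big)\,\gamma(dv_0,dv_1),\qquad\gamma\in\Gamma.\tag{2}$$

*Intuition.* A treated record reveals the ray from the corner $\mathbf 0$ of the cube through $e(S)$. An untreated record reveals the ray from the corner $\mathbf 1$ through $e(S)$. Two such rays meet exactly when they lie in the same half-plane bounded by the diagonal, and $\Theta$ names this half-plane. The only remaining uncertainty is how to pair rays within it.

*Proof.* Take a model satisfying C1–C4, and let $\gamma$ be the image of $\|t(S)\|\,dP$ under $(V(0),V(1))$. By Lemma 3.2 and C2,
$$\nu_x(A)=E\left[1\{X=x,\,V(x)\in A\}\frac{\|t\|}{p_x}\right]=E\big[1\{V(x)\in A\}\,\|t\|\big].$$
Together with (1), this shows that $\gamma\in\Gamma$, so the law is balanced. By (1), $m_0+m_1=1/\|t\|$, so (2) is the law of the potential records.

Conversely, take a balanced law. Then $\Gamma$ is nonempty, since the records can be coupled independently given their direction. Fix any $\gamma\in\Gamma$. The measure (2) has total mass $P(X=0)+P(X=1)=1$. Draw $S=(V(0),V(1))$ from it, draw $W\sim\pi$ independently, and set
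$$e_w(S)=\frac{m_1+\theta_w}{m_0+m_1},$$
where $\theta$ is the common direction of the two records.

Let $q_w(x,v)=P(W=w\mid X=x,V=v)/\pi_w$ in the given law. By Definition 3.1,
$$m_1+\theta_w=m_1\,q_w(1,V(1))\ge0,\qquad m_0-\theta_w=m_0\,q_w(0,V(0))\ge0 .$$
Thus $e_w\in[0,1]$. The new model assigns to $\{W=w,X=x,V\in dv\}$ the mass
$$\pi_w\,q_w(x,v)\,m_x(v)\,\nu_x(dv),$$
which is the given law. C1 and C2 hold by construction. The conditional probability of $W=w$ given $(X,S)$ is $\pi_wq_w(X,V)$, which gives C3. Finally, $t=\theta/(m_0+m_1)\ne0$ gives C4. ∎

For each mean, this transport problem has a closed-form solution. Let $Q^Y_\theta$ be the quantile function of $y$ under $\nu_1$ given direction $\theta$. Let $Q^m_\theta$ be that of $m_0$ under $\nu_0$ given direction $\theta$.

**Corollary 3.4** (Sharp bounds). The identified set for $\psi_1$ is the interval with lower and upper endpoints
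$$E[XY]+\int\!\!\int_0^1Q^Y_\theta(u)\,Q^m_\theta(1-u)\,du\,\nu(d\theta),$$
$$E[XY]+\int\!\!\int_0^1Q^Y_\theta(u)\,Q^m_\theta(u)\,du\,\nu(d\theta).$$
It is a point if and only if, for $\nu$-almost every $\theta$, at least one of $Q^Y_\theta$ and $Q^m_\theta$ is constant on $(0,1)$. Exchanging the arms gives the result for $\psi_0$.

## 4 Adjustment by Triangulation

Algorithm 1 states ABT for the population law. Section 4.2 gives estimators for the point-identified case.

> **Algorithm 1** *Adjustment by Triangulation (ABT)*
>
> **Input:** the law of $(W,X,V)$.
>
> 1. Regress $R$ on $(X,V)$ to obtain $\rho$ and $\Theta$.
> 2. If the law is not balanced, return "conditions refuted".
> 3. If $W\perp\!\!\!\perp V\mid X,\Theta$, return $\Theta$ and the means in (3).
> 4. Otherwise return the bounds of Corollary 3.4.

**High-Level Overview.** Step 1 constructs a single candidate for adjustment. Step 2 checks every testable implication of the model. Step 3 checks that the candidate captures all that the record says about the instrument. If it does not, Step 4 reports exactly what the data still determine. No covariate is ever labeled.

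### 4.1 Identifiability Conditions

**Definition 4.1** (Direction criterion). The *direction criterion* holds if $W\perp\!\!\!\perp V\mid X,\Theta$. Equivalently, there are functions $b_0,b_1$ such that $m_x(V)=b_x(\Theta)$ almost surely on $\{X=x\}$.

The two forms are equivalent because each says that $\rho$ is a function of $(X,\Theta)$.

**Theorem 4.2** (Soundness and completeness). Assume C1–C4. If the direction criterion holds, then $\Theta$ is valid for adjustment and
$$\psi_x=E\left[1\{X=x\}\,Y\,\frac{b_0(\Theta)+b_1(\Theta)}{b_x(\Theta)}\right].\tag{3}$$
If it fails, and $\operatorname{Var}(Y\mid X,\Theta)>0$ almost surely, then at least one of $\psi_0,\psi_1$ is not determined by the observed law.

**How Many Levels Are Needed.** Suppose that $S$ takes values in $\bigcup_i\varphi_i([0,1]^d)\subseteq\mathbb R^k$ for countably many Lipschitz maps $\varphi_i$. We then say that $S$ has *dimension at most $d$*. Any discrete $S$ has $d=0$.

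Let $h$ be any $\mathbb R^\ell$-valued function such that every $h\circ\varphi_i$ is Lipschitz. To express genericity, we perturb this arbitrary mechanism by an affine term:
$$\operatorname{logit}e(s)=h(s)+\alpha+\beta s,\qquad\alpha\in\mathbb R^\ell,\quad\beta\in\mathbb R^{\ell\times k}.\tag{4}$$

**Theorem 4.3** (Sharp threshold). Assume C1, C2 and $S=f(X,V)$.

1. If $\ell\ge d+3$, then for every such $h$ and every law of $S$, C4 and the direction criterion hold for Lebesgue-almost every $(\alpha,\beta)$.
2. If $2\le\ell\le d+2$, there are an $h$ and a law of $(S,V(0),V(1))$ for which $\psi_1$ is not identified under C1–C4 on an open set of $(\alpha,\beta)$.
3. Suppose instead that $e_w(s)=F(\eta(s)+\alpha_w)$. Here $\eta$ is any real measurable function, $F$ has a positive and strictly log-concave density, and the $\alpha_w$ take at least three values. Then C4 and the direction criterion hold, whatever the dimension of $S$.

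Thus three levels generically suffice for any number of discrete confounders, while two do not. Part 3 covers logit and probit models with an arbitrary baseline index.

**Covariates With a Fixed Meaning.** In the DAG example of Section 2, the same function recovers $S$ in both arms. With overlap, a record can then be paired with itself, and a binary instrument is enough.

**Proposition 4.4.** Assume C1, C2, C4, $S=f(V)$ and $0<P(X=1\mid V)<1$. Then the propensity score is
$$p_1(S)=\frac{m_1(V)}{m_0(V)+m_1(V)},$$
and it is valid for adjustment. For binary $W$,
$$p_1(S)=\frac{E[W]-E[W\mid X=0,V]}{E[W\mid X=1,V]-E[W\mid X=0,V]}.$$

**Remark 4.5** (The role of $\mathbf Z_4$). The total effect needs no member of $\mathbf Z_4$, but such a variable yields direct effects. In the DAG example, assume C4, causal sufficiency, a positive discrete law and a binary $Y$. Let $W'$ be a root whose only child is $Y$ and which satisfies C4 for $Y$.

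Apply Proposition 4.4 to $(W',Y)$, with all other variables as the record. It returns the probability $\kappa(X,\mathbf Z)$ of $Y=1$ given the parents of $Y$ other than $W'$. Then
$$E\left[\frac{(1-X)\,\kappa(1,\mathbf Z)}{p_0(S)}\right]=E[\kappa(1,\mathbf Z(0))].$$
This is the mean outcome under exposure with all mediators at their unexposed values. Natural direct and indirect effects follow without naming any mediator.

**Latent Confounding.** If C3 is dropped, $S$ may be an arbitrary hidden confounder. In discrete models, ABT remains sound provided that the exposure mechanism alone is generic.

**Theorem 4.6.** Assume only C1 and C2, with $S$ finite, $V$ countable and $\ell\ge3$. Fix any law of $(S,V(0),V(1))$. For Lebesgue-almost every table $(e_w(s))$:

1. $\rho\ne0$ almost surely, and the direction criterion holds.
2. If $\Theta$ takes the same set of values in both arms, then (3) is correct.

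In particular, Algorithm 1 either reports a refutation or returns the true means.

### 4.2 Finite-Sample Guarantees

We treat $\psi_1$, as $\psi_0$ is symmetric, and take $\pi$ as known. Let $P_n$ denote the average over $n$ i.i.d. units. Let $\hat\rho=\hat\rho(X,V)\in H$ be fitted by any method on a separate sample, on which we condition.

Let $\mathcal B_L$ consist of the functions
$$B(u)=\|u\|\,b(u/\|u\|),\qquad B(0)=0,$$
where $b:\mathbb S\to[0,L]$ is $L$-Lipschitz. For $b=b_0$, we have $B(\rho)=1$ in the untreated arm, and $1+B(\rho)$ is the inverse propensity score in the treated arm. We therefore set
$$\hat B\in\arg\min_{B\in\mathcal B_L}P_n\big[(1-X)\,|B(\hat\rho)-1|\big],\qquad\hat\psi_1=P_n\big[XY(1+\hat B(\hat\rho))\big].\tag{5}$$

**Time Complexity.** Only the values of $b$ at the $n$ fitted directions matter. Any values in $[0,L]$ that obey the pairwise Lipschitz constraints extend to all of $\mathbb S$. After the regression, (5) is therefore a linear program with $O(n)$ variables and $O(n^2)$ constraints.

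**Sample Complexity.** Put $\rho^*=t(S)/p_X(S)$ and $\varepsilon=E\|\hat\rho-\rho^*\|$. Under C3 we have $\rho^*=\rho$, so $\varepsilon^2$ is at most the excess squared-error risk of the regression. If C3 holds only approximately, the violation is also absorbed in $\varepsilon$.

**Theorem 4.7.** Assume C1, C2 and C4, and suppose that $p_0(S)=B(t(S))$ for some $B\in\mathcal B_L$. Let the support of $t(S)/\|t(S)\|$ contain a $2^{-j}$-net of size $N_j$ for each $j$. Then for every integer $J\ge0$,
$$E|\hat\psi_1-\psi_1|\le4L\varepsilon+\frac1{\sqrt n}+5L\sqrt\ell\left(2^{-J}+\sum_{j=0}^J2^{-j}\sqrt{\frac{N_j}n}\right).$$
In the logit case of Theorem 4.3(3) with bounded $\eta$, a finite $L$ exists and the error is $O(\varepsilon+n^{-1/2})$. The constants depend only on $\alpha$, $\pi$ and the bound on $\eta$.

The first-order dependence on the regression error can be removed. For bounded fitted functions $\lambda(X,V)\in H$ and $g(V)\in\mathbb R$, define
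$$\phi=\big(1+\langle\lambda,R\rangle\big)\big(XY+(1-X)g\big).$$

**Theorem 4.8** (Second-order bias).

1. Assume C1–C4 and the direction criterion, and let $\mu(\Theta)=E[Y\mid X=1,\Theta]$. Let $\tilde B$ be positively homogeneous of degree one and differentiable away from $0$, with
$$|\tilde B(u)-\langle\nabla\tilde B(u'),u\rangle|\le K\|u-u'\|^2\quad\text{for }u,u'\in\mathbb S.$$
Take $\lambda=\nabla\tilde B(\hat\Theta)$ for a fitted direction $\hat\Theta(X,V)$, and take $g\in[0,1]$. Then
$$|E\phi-\psi_1|\le\Big|E\big[(1-X)(\mu(\Theta)-g)(\tilde B(\rho)-1)\big]\Big|+K\,E\big[\|\rho\|\,\|\hat\Theta-\Theta\|^2\big].$$
2. Under the conditions of Proposition 4.4, take $\lambda=\lambda(V)$ and let
$$g^*(V)=Y\,\frac{P(X=1\mid V)\,m_0(V)}{P(X=0\mid V)\,m_1(V)}.$$
Then $E\phi-\psi_1=E\big[(1-X)(g^*-g)(\langle\lambda,\rho\rangle-1)\big]$.

Every bias term is a product of two estimation errors. Consider a class of laws on which $K$ and $\phi$ are uniformly bounded, $\operatorname{Var}\phi$ is bounded below, and these errors are uniformly $o_P(n^{-1/4})$ in $L^2$. The bias is then $o_P(n^{-1/2})$. By the Berry–Esseen theorem, the Wald interval around $P_n\phi$ is asymptotically valid uniformly over the class. No lower bound on the strength of any confounder or mediator is needed.

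## 5 Comparison to Prior Methods

**Automated Covariate Selection.** Entner et al. (2013) certify a pretreatment adjustment set by testing an auxiliary variable against the outcome. LDP uses a similar test without the pretreatment assumption, and the direction criterion is modeled on both. Bhattacharya and Nabi (2022) test the front-door model with an auxiliary variable. Recent local methods are sound and complete for optimal adjustment sets (Schubert et al., 2026) and for adjustment with latent variables (Z. Liu et al., 2026). These methods assume faithfulness and work with subsets of the measured variables. ABT applies when no subset is valid, at the price of a designated instrument.

**Entangled Covariates.** Daoud et al. (2022) describe the bias that arises when text used for adjustment is affected by treatment. Shi et al. (2021) and De Bartolomeis et al. (2025) use invariance across environments to remove bad controls. Zhu et al. (2025) separate latent confounders from post-treatment variables in an exponential-family model. Predicting an auxiliary variable to expose latent structure is an idea from nonlinear ICA (Hyvärinen et al., 2019). Our results need no model for the latent variables. To our knowledge, the pretreatment direction, the sharp identified set and the threshold $d+3$ are new.

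**Instrumental Variables.** For a binary monotone instrument, the measures $\nu_x$ are proportional to the complier laws of Imbens and Rubin (1997). Formula (2) is then inverse compliance weighting (Aronow and Carnegie, 2013), with a weight that neither arm reveals alone. Vuong and Xu (2017) pair scalar outcomes across arms by assuming rank invariance, whereas our pairing is read from the instrument.

Proposition 4.4 corresponds to the multiplicative Wald formula (Hernán and Robins, 2006) applied to each value of the record. A constant range in the treated arm corresponds to the multiplicative instrument model of J. Liu et al. (2025). The score $\phi$ follows the doubly robust pattern of proximal inference (Cui et al., 2024), with sample splitting as in Chernozhukov et al. (2018).

## 6 A Worked Example

Let $W$ be uniform on three levels and let $S$ be a fair bit. Set
$$e(0)=(0.1,0.2,0.6),\qquad e(1)=(0.4,0.8,0.9),$$
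$$E[Y(x)\mid S]=0.2+0.5S+0.1x.$$
The only covariate is $Z=S\oplus X$. The average treatment effect is $0.1$. Adjusting for nothing gives $0.3$, and so does adjusting for $Z$.

| $(X,Z)$ | $P(W\mid X,Z)$ | $\rho$ |
|---|---|---|
| $(1,1)$ | $(1,2,6)/9$ | $(-2,-1,3)/3$ |
| $(0,0)$ | $(9,8,4)/21$ | $(-2,-1,3)/7$ |
| $(1,0)$ | $(4,8,9)/21$ | $(-3,1,2)/7$ |
| $(0,1)$ | $(6,2,1)/9$ | $(-3,1,2)/3$ |

The directions pair the first two rows and the last two. The ranges give propensity scores $3/(3+7)$ and $7/(7+3)$. Adjusting for $\Theta$ returns $0.1$.

## 7 Limitations and Future Work

Maasch et al. also asked for methods that need neither $\mathbf Z_4$ nor $\mathbf Z_5$. We remove the first requirement but keep the second. Some outside information is unavoidable, since a lone confounder and a lone mediator can produce the same law of $(X,Z,Y)$. Our instrument is also stronger than theirs: it must be known, and it may affect the record only through $X$.

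Conditions C2 and C3 concern the whole record, so a recorded M-collider can violate them. Theorem 4.6 guards against this only in generic discrete models. The constant $L$ can be large when the instrument is weak or when different propensity scores have nearly the same direction.

We report no experiments. Finite-sample tests for Steps 2 and 3, inference for the bounds, and nonbinary exposures remain open.

## Appendix A: Proofs

### A.1 Sharp Bounds (Corollary 3.4)

By Theorem 3.3, the possible values of $\psi_1$ are
$$E[XY]+\int y(v_1)\,m_0(v_0)\,d\gamma,\qquad\gamma\in\Gamma.$$
The integral is finite because $\int m_0\,d\nu_0=P(X=0)$.

Given the direction $\theta$, the marginal laws of $y$ and $m_0$ are fixed. Among couplings with fixed marginals, the mean of a product is largest for the comonotone coupling and smallest for the antitone coupling (Cambanis et al., 1976). Both extremes are attained in $\Gamma$. Draw $(y,m_0)$ from the conditional quantile functions using one uniform variable, and then draw each record from its conditional law. Since $\Gamma$ is convex, all intermediate values occur.

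The contribution of $\theta$ to the width is
$$\int_{1/2}^1\big[Q^Y_\theta(u)-Q^Y_\theta(1-u)\big]\big[Q^m_\theta(u)-Q^m_\theta(1-u)\big]\,du .$$
Both factors are nonnegative. Each is positive near $u=1$ unless its quantile function is constant. ∎

### A.2 Soundness and Completeness (Theorem 4.2)

Suppose that the criterion holds. By (1), $\Theta$ is a function of $S$, and $p_x(S)/\|t(S)\|=b_x(\Theta)$ on $\{X=x\}$. Since $p_x(S)>0$, this identity holds almost surely. Therefore
$$p_x(S)=\frac{b_x(\Theta)}{b_0(\Theta)+b_1(\Theta)},$$
and (3) is inverse propensity weighting. By C2,
$$P(X=1\mid\Theta,V(0),V(1))=E[p_1(S)\mid\Theta,V(0),V(1)]=p_1(S),$$
which depends only on $\Theta$. So $\Theta$ is a balancing score (Rosenbaum and Rubin, 1983) and is valid for adjustment.

Suppose that the criterion fails, say in arm $0$. Then $m_0$ is nondegenerate given the direction, on a set of directions of positive measure. Each $\nu_x$ has a positive density with respect to $P(X=x,V\in\cdot)$, so conditional degeneracy is the same under both measures. By Corollary 3.4, the interval for $\psi_1$ has positive width. Failure in arm $1$ is symmetric. ∎

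### A.3 The Threshold (Theorem 4.3)

**Part 1.** We use a Fubini argument of the kind found in almost-sure embedding theorems (Barański et al., 2020). Call $(s,\alpha,\beta)$ *bad* if $e(s)\in\operatorname{span}(\mathbf 1)$, or if $e(s')\in\operatorname{span}(\mathbf 1,e(s))$ for some state $s'\ne s$. Through the maps $\varphi_i$, the bad set is a continuous image of a $\sigma$-compact set, so it is measurable.

Fix $s$ and substitute $\alpha'=\alpha+\beta s$, which preserves Lebesgue measure. Now $e(s)$ depends only on $\alpha'$, and it is a constant vector only on a line of values of $\alpha'$.

Suppose that $e(s')=c\mathbf 1+c'e(s)$, where $s'_j\ne s_j$. By (4), the $j$th column of $\beta$ equals
$$\beta^j=\frac{\operatorname{logit}\big(c\mathbf 1+c'e(s)\big)-h(s')-\alpha'-\sum_{r\ne j}\beta^r(s'_r-s_r)}{s'_j-s_j}.$$
Fix $\alpha'$ and the other columns, and write $s'=\varphi_i(u)$. The right side is a locally Lipschitz function of $(u,c,c')$ on a subset of $\mathbb R^{d+2}$. Since $d+2<\ell$, its image is null in $\mathbb R^\ell$. Taking the union over $i$ and $j$ shows that the bad parameters for $s$ form a null set.

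By Fubini's theorem, for almost every $(\alpha,\beta)$ the state $S$ is almost surely not bad. On the states that are not bad, $t\ne0$. On these states the map $s\mapsto t(s)/\|t(s)\|$ is also injective, because equal directions imply $e(s')\in\operatorname{span}(\mathbf 1,e(s))$.

An injective Borel map between standard Borel spaces has a Borel inverse on its image. Hence $S$ is a function of $\Theta$, and $\rho=t(S)/p_X(S)$ is a function of $(X,\Theta)$.

**Part 2.** Let $S$ be uniform on two disjoint copies $K_1,K_2$ of $[0,1]^d$. Let $\mathbf Z=S$, and let $Y$ be an independent fair bit. Since $\dim\mathbb S=\ell-2\le d$, there is a smooth submersion $\vartheta:[0,1]^d\to\mathbb S$. Take small constants $0<c_1<c_2$, and choose $h$ so that at $(\alpha,\beta)=0$,
$$e=\tfrac12\mathbf 1+c_j\vartheta\quad\text{on }K_j .$$
On $K_j$ the direction is $\vartheta$, and $m_0=1/(2c_j)$.

Small values of $(\alpha,\beta)$ give small $C^1$ perturbations of $e$. The values of $m_0$ on the two cubes therefore remain disjoint. Both direction maps remain submersions, and the images of the two open cubes contain a common nonempty open set $O\subseteq\mathbb S$.

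A submersion maps Lebesgue measure on an open set to a measure equivalent to surface measure on its image. Thus, given $X=0$ and almost any direction in $O$, both cubes have positive probability. So $m_0$ is conditionally nondegenerate on $O$. The same is true of $Y$, and Corollary 3.4 applies. For $\ell=2$, the sphere has two points and surface measure is counting measure.

**Part 3.** Relabel so that $\alpha_1<\alpha_2<\alpha_3$. C4 holds because $F$ is strictly increasing. The direction determines the ratio
$$\frac{t_3-t_2}{t_2-t_1}=\frac{\int_{\alpha_2}^{\alpha_3}F'(\eta+a)\,da}{\int_{\alpha_1}^{\alpha_2}F'(\eta+a)\,da}.\tag{6}$$
For $\eta<\eta'$, strict log-concavity makes $r(a)=F'(\eta'+a)/F'(\eta+a)$ strictly decreasing. Passing from $\eta$ to $\eta'$ multiplies the numerator by less than $r(\alpha_2)$ and the denominator by more than $r(\alpha_2)$. So (6) is strictly decreasing in $\eta$. Hence $\Theta$ determines $\eta(S)$, and therefore $e(S)$. ∎

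### A.4 Fixed Covariates (Proposition 4.4)

By Lemma 3.2, $\rho_x(v)=t(f(v))/p_x(f(v))$ for almost every record in arm $x$. By overlap, this holds for almost every record and both $x$. The first formula follows, and the propensity score is a balancing score.

Likewise, $E[W\mid X=x,V]=E[W\mid X=x,S]$ for both $x$. By C1,
$$E[W]=\sum_xp_x(S)\,E[W\mid X=x,S].$$
For binary $W$, the two conditional means differ by C4. Solving for $p_1(S)$ gives the second formula. ∎

### A.5 Latent Confounding (Theorem 4.6)

For a record $v$ with $P(V(x)=v)>0$, let $a=P(S=\cdot\mid V(x)=v)$. This vector does not depend on the table $e$. Write $t[a]$ and $p_x[a]$ for the averages of $t(s)$ and $p_x(s)$ under $a$. By C1 and C2,
$$P(X=x,V=v)=P(V(x)=v)\,p_x[a],\qquad\rho_x(v)=\frac{t[a]}{p_x[a]}.\tag{7}$$

For each $a$, the tables with $t[a]=0$ form a null set. Two distinct probability vectors $a,a'$ are linearly independent, so the linear map $e\mapsto(t[a],t[a'])$ is onto $H\times H$. Since $\dim H\ge2$, linearly dependent pairs form a null set in $H\times H$.

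Only countably many vectors $a$ occur. Hence, for almost every table, $\rho\ne0$, and records with the same direction have the same $a$, whichever arms they come from.

By (7), the criterion holds with $b_x=p_x[a]/\|t[a]\|$. If a direction occurs in both arms, then $b_x/(b_0+b_1)=p_x[a]$ there. Substituting (7) into (3) gives $\sum_vy(v)P(V(x)=v)=\psi_x$. Balance implies that the same directions occur in both arms, which proves the final claim. ∎

### A.6 Finite-Sample Error (Theorem 4.7)

*Step 1: Members of $\mathcal B_L$ are $2L$-Lipschitz.* For $\|u\|\ge\|u'\|>0$,
$$|B(u)-B(u')|\le L\big(\|u\|-\|u'\|\big)+L\left\|\frac{\|u'\|}{\|u\|}u-u'\right\|\le2L\|u-u'\|.$$
The last step uses that projection onto a ball is nonexpansive. The case $u'=0$ is immediate.

*Step 2: Comparison with the oracle.* Let $B$ be the function in the hypothesis. Then $B(\rho^*)=1$ if $X=0$, and $1+B(\rho^*)=1/p_1(S)$ if $X=1$. The oracle estimator
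$$\tilde\psi=P_n[XY(1+B(\rho^*))]$$
is unbiased. Since $\rho^*=(2X-1)E[R\mid X,S]$, we have $E\|\rho^*\|^2\le\ell$. Thus
$$E|\tilde\psi-\psi_1|\le\frac{1+L\sqrt\ell}{\sqrt n}.\tag{8}$$

Put $\varepsilon_x=P_n[1\{X=x\}\|\hat\rho-\rho^*\|]$ and $\Delta=|\hat B-B|$. By Step 1 and the optimality of $\hat B$,
$$\begin{aligned}P_n[(1-X)\Delta(\rho^*)]&\le P_n[(1-X)|\hat B(\hat\rho)-1|]+2L\varepsilon_0\\&\le P_n[(1-X)|B(\hat\rho)-1|]+2L\varepsilon_0\le4L\varepsilon_0 .\end{aligned}$$

Let $\xi=(2X-1)\|\rho^*\|$ and $\Theta^*=t/\|t\|$. Let $D=\sup_\zeta P_n[\xi\,\zeta(\Theta^*)]$, where $\zeta$ ranges over the $2L$-Lipschitz functions from $\mathbb S$ to $[0,L]$. The restriction of $\Delta$ to $\mathbb S$ is such a function, and $\Delta$ is homogeneous. Hence
$$|\hat\psi_1-\tilde\psi|\le2L\varepsilon_1+P_n[X\Delta(\rho^*)]\le4L(\varepsilon_0+\varepsilon_1)+D.\tag{9}$$

*Step 3: Chaining.* We bound $D$ by the multiscale argument of Dudley (1969). We have $E[\xi\mid S]=\|t\|-\|t\|=0$ and $E\xi^2\le\ell$. For any partition of $\mathbb S$ into $N$ cells $A$, Cauchy–Schwarz gives
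$$E\sum_A\big|P_n[\xi\,1\{\Theta^*\in A\}]\big|\le\sqrt{\ell N/n}.$$

Let $a_J$ be the point of the $J$th net nearest to $\Theta^*$. Recursively, let $a_{j-1}$ be the point of the $(j-1)$th net nearest to $a_j$. Then
$$\zeta(\Theta^*)=\zeta(a_0)+\sum_{j=1}^J\big[\zeta(a_j)-\zeta(a_{j-1})\big]+\big[\zeta(\Theta^*)-\zeta(a_J)\big].$$
For $j=0,\dots,J$, the term of index $j$ is a function of $a_j$ bounded by $4L2^{-j}$. The last term is bounded by $2L2^{-J}$. Therefore
$$ED\le4L\sqrt\ell\left(2^{-J}+\sum_{j=0}^J2^{-j}\sqrt{N_j/n}\right).$$
Combining this with (8) and (9) proves the bound.

*Step 4: The logit case.* Here (6) is a positive constant times
$$\frac{1+\exp(\eta+\alpha_1)}{1+\exp(\eta+\alpha_3)}.$$
On a compact interval of $\eta$, its derivative is bounded away from zero. The ratio is also Lipschitz in the direction, since $\Theta^*_2-\Theta^*_1$ is bounded below. Thus $\eta$ is Lipschitz in $\Theta^*$, and so is the smooth function $p_0/\|t\|$ of $\eta$. Extending and truncating this function gives a member of some $\mathcal B_L$.

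The directions lie on a smooth compact curve, so $N_j=O(2^j)$. Letting $J\to\infty$ gives $O(\varepsilon+n^{-1/2})$. ∎

### A.7 Second-Order Bias (Theorem 4.8)

Conditioning on $(X,V)$ gives
$$E\phi=E[XY]+E[XY\langle\lambda,\rho\rangle]-E\big[(1-X)\,g\,(\langle\lambda,\rho\rangle-1)\big].\tag{10}$$

**Part 1.** Let $B(u)=\|u\|\,b_0(u/\|u\|)$. By (3), $\psi_1=E[XY]+E[XY\,B(\rho)]$. By homogeneity, replacing $\langle\lambda,\rho\rangle$ by $\tilde B(\rho)$ changes (10) by at most $K\,E[\|\rho\|\,\|\hat\Theta-\Theta\|^2]$. After this replacement, the bias is
$$E\big[XY(\tilde B-B)(\rho)\big]-E\big[(1-X)\,g\,(\tilde B(\rho)-1)\big].$$
On $\{X=1\}$, $\rho$ is a function of $\Theta$, so $Y$ may be replaced by $\mu(\Theta)$. By balance, the first term then equals $E[(1-X)\mu(\Theta)(\tilde B-B)(\rho)]$. Since $B(\rho)=1$ on $\{X=0\}$, the claim follows.

**Part 2.** By Proposition 4.4, $\psi_1=E[XY]+E[(1-X)g^*]$. Since $\theta_0(V)=\theta_1(V)$, the definition of $g^*$ gives
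$$E[XY\langle\lambda,\rho\rangle]=E[(1-X)\,g^*\langle\lambda,\rho\rangle].$$
Substituting both identities into (10) proves the claim. ∎
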